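\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\begin{abstract}
We study how small a compositional abstraction of a network of stochastic control systems can be once the matching equation on the coupling matrix is relaxed. Lavaei, Soudjani and Zamani impose this equation exactly and leave its least-squares relaxation open. We consider networks like the one in their case study: $n$ fully actuated scalar agents, coupled through the normalized Laplacian of a graph of maximum degree at most $\Delta$. Interfaces are local, and abstract states are mapped linearly to agent states. Precision is the root-mean-square tracking error caused by the mismatch, in the worst case over a unit range of abstract states. The first part treats aggregation of the agents into $N$ clusters that respect two prescribed classes. For $\Delta$ above an absolute constant and $2\le N\le 0.99n$, we prove that the best precision on the worst graph is of order $\min\{1,\sqrt{\ln(2n/\Delta)/\ln N}\}$. In particular, on some graphs with degrees of order $n^{0.99}$, aggregation cannot remove even one percent of the states without a constant error. The second part allows arbitrary linear reductions of prescribed subsystems. With two subsystems, $2+2/\eps$ states give precision $\eps$ on every graph. With three subsystems, the worst-case dimension is of order $\min\{n,n/(\Delta\eps^2)\}$ for large $\Delta$ and small $\eps$. The lower bounds concern the actual error, so they hold for all abstract dynamics, all local interfaces, and all storage functions.
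\end{abstract}

\title[Worst-Case Precision of Compositional Abstractions]{Worst-Case Precision of Aggregation and Linear Compositional Abstractions for Laplacian Networks of Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Controller synthesis for temporal logic specifications is practical only for models with few states. For a large network, one therefore replaces each subsystem by a smaller one, designs a controller for the interconnection of these replacements, and transfers it to the network through interface functions. The value of this procedure depends on how many states the abstraction has to keep for a given precision.

For \emph{continuous-time} systems, simulation functions and interfaces are developed in \cite{GP09}, and dissipativity-type conditions for composing them in \cite{ZA18}. For \emph{discrete-time stochastic} systems, Lavaei, Soudjani and Zamani \cite{LSZ19} obtain compositionality from a matrix inequality and a matching equation $GMH=\hat G\hat M$ between the concrete and abstract coupling matrices. When agents are aggregated, this equation asks for an equitable partition of the graph. Their case study meets it by working on the complete graph, and \cite[Remark 4.4]{LSZ19} leaves open what happens if it is solved only in the least-squares sense. Smith, Arcak and Zamani \cite{SAZ20} carry out such a relaxation for deterministic systems and optimize the partition numerically. Error bounds for a given clustering appear in \cite{MTC14,JMG18}, and algorithms for approximately equitable partitions in \cite{KS22,BVM26}. To our knowledge, none of these works determines how many states the best choice may need.

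The closest quantitative results come from other areas. Weak regularity partitions of dense graphs need $2^{\Theta(1/\eps^2)}$ parts \cite{FK99,CF12}. For edge density $p$, Pascadi \cite[Appendix C]{Pas23} identifies the sharp factor $\sqrt{\log(1/p)}$ in the relative error. In operator theory, there are matrices that are far from having any reducing subspace \cite{vN42,HS86}, and spectral gaps provide a way to construct such examples \cite{Voi90,BS}.

Here we determine how far the least-squares relaxation can go for networks of $n$ fully actuated agents on graphs of maximum degree at most $\Delta$. We first show that a single number, the \emph{residual}, measures the unavoidable part of the tracking error up to constant factors and a noise term. We then bound the dimension needed for residual $\eps$ on the worst graph. For $\Delta$ above and $\eps$ below absolute constants, the results are as follows, up to constant factors.
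\begin{center}
\begin{tabular}{ll}
\toprule
Construction & Worst-case dimension\\
\midrule
Aggregation respecting two classes & $\min\{n,(2n/\Delta)^{\Theta(1/\eps^2)}\}$\\
Linear reduction of two given subsystems & at most $1/\eps$\\
Linear reduction of three given subsystems & $\min\{n,\,n/(\Delta\eps^2)\}$\\
\bottomrule
\end{tabular}
\end{center}

These results go beyond the earlier ones in three respects. First, the lower bound for aggregation, which is our main result, does not follow from lower bounds for regularity. A regularity partition has to describe the whole graph, whereas an equitable partition only has to be consistent with itself. For instance, every graph has a one-cluster aggregation with zero residual. We show that one prescribed bit per agent can force as many clusters as a regularity argument uses, up to the constant in the exponent. Second, the bound for three subsystems is attained by unweighted graphs and is tight jointly in $n$, $\Delta$ and $\eps$. Third, both lower bounds constrain trajectories, so no better storage function or probability inequality can remove them.

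The scope of the lower bounds should be kept in mind. They assume that all agents are tracked, that the abstract output is linear in the abstract state, and that interfaces are local. They also assume that the guarantee is uniform over the abstract state set. Their constants are far from optimized, so they are informative only for very large networks.

\section{Networks of Stochastic Control Systems}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. The symbol $\one$ denotes an all-ones vector, $J$ an all-ones matrix, and $\odot$ the entrywise product. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For vectors indexed by the $n$ agents, we use the normalized quantities
\[
\langle f,h\rangle=\frac1n\sum_{v}f(v)h(v),\qquad |f|_p=\Big(\frac1n\sum_v|f(v)|^p\Big)^{1/p},\qquad |f|_\infty=\max_v|f(v)|.
\]
For integers $1\le\Delta\le n$, an \emph{$(n,\Delta)$-graph} is a simple undirected graph on $[n]$ with maximum degree at most $\Delta$.

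\subsection{Concrete Networks}
Consider an $(n,\Delta)$-graph with adjacency matrix $A$ and Laplacian $L$. Put $M=-L/(2\Delta)$, so that $-I\preceq M\preceq0$. The concrete network is
\begin{equation}\label{eq:network}
\Sigma:\left\{\begin{array}{l}
x(k+1)=x(k)+Mx(k)+\varphi(x(k))+\nu(k)+\sigma\varsigma(k),\\
y(k)=x(k).
\end{array}\right.
\end{equation}
Here $x(k),\nu(k)\in\R^n$, the measurable map $\varphi$ acts coordinatewise, $\sigma\ge0$, and the $\varsigma(k)$ are independent standard normal vectors.

A partition $\cC_1,\ldots,\cC_N$ of $[n]$ with $|\cC_i|=n_i$ presents $\Sigma$ as an interconnection of $N$ subsystems with states $x_i\in\R^{n_i}$ and internal inputs $w=Mx$. We denote the blocks of $M$ by $M_{ij}$. The matrix $M^\circ$ is obtained from $M$ by setting the diagonal blocks to zero.

\begin{remark}
System \eqref{eq:network} follows \cite[Section 7]{LSZ19}, with the whole state as output and with nonlinearity and noise acting on each agent separately. With the supply rate used there, the matrix inequality of \cite[Theorem 4.2]{LSZ19} reads $M^2+M\preceq0$. It holds for every graph, so only the matching equation is at issue.
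\end{remark}

\subsection{Reductions and Local Interfaces}
\begin{definition}
A \emph{reduction} is a partition $\cC_1,\ldots,\cC_N$ together with a matrix $P=\diag(P_1,\ldots,P_N)$, where each $P_i\in\R^{n_i\times\hat n_i}$ has full column rank and has $\one$ in its range. Its dimension is $\hat n=\sum_i\hat n_i$, its output is $\hat y=P\hat x$, and its state set is
\[
\hat X=\prod_{i=1}^N\big\{\hat x_i\in\R^{\hat n_i}:\|P_i\hat x_i\|^2\le n_i\big\}.
\]
It is an \emph{aggregation} if $P_i=\one$ for all $i$. In that case $\hat n=N$, $\hat X=[-1,1]^N$, and the sets $\cC_i$ are called \emph{clusters}.
\end{definition}

The range condition lets the abstraction give a common set point to each subsystem. We denote the orthogonal projection onto the range of $P$ by $\Pi=\diag(\Pi_1,\ldots,\Pi_N)$.

An interface is \emph{local} if $\nu_i$ is a function of $x_i$, $\hat x_i$ and the abstract input $\hat\nu_i$ only. The order of quantifiers in \cite[Definition 3.1]{LSZ19} requires exactly this.

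\section{Stochastic Simulation Functions and Residuals}
Recall from \cite{LSZ19} that a stochastic simulation function $V(x,\hat x)$ dominates a $\mathcal K_\infty$ function of the output error and satisfies, under an interface,
\[
\EE\big[V(x(k+1),\hat x(k+1))\,\big|\,x,\hat x,\hat\nu\big]-V(x,\hat x)\le-\kappa(V(x,\hat x))+\rho_{\mathrm{ext}}(\|\hat\nu\|)+\psi.
\]
Here $\kappa\in\mathcal K$, $\rho_{\mathrm{ext}}\in\mathcal K_\infty\cup\{0\}$ and $\psi\ge0$. In our setting, the matching equation is $MP=P\hat M$. Its least-squares solution $\hat M=(P^TP)^{-1}P^TMP$ leaves the mismatch $(I-\Pi)MP$. A local interface can cancel the diagonal blocks of this mismatch, and the next definition measures what remains.

\begin{definition}
The \emph{residual} of a reduction is
\[
\varrho=\max_{\hat x\in\hat X}|Y\hat x|_2,\qquad\text{where }Y=(I-\Pi)M^\circ P.
\]
\end{definition}

We always have $\varrho\le1/2$, because $\|M^\circ\|\le1/2$ and $|P\hat x|_2\le1$ on $\hat X$.

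\begin{theorem}\label{thm:residual}
Fix a reduction of $\Sigma$ with residual $\varrho$.

(i) Consider the abstraction $\hat x(k+1)=\hat x(k)+\hat M\hat x(k)+\hat\nu(k)$ with the local interface
\[
\nu_i=-\tfrac12(x_i-P_i\hat x_i)-\varphi(x_i)+P_i\hat\nu_i-(I-\Pi_i)M_{ii}P_i\hat x_i.
\]
Then $V=|x-P\hat x|_2^2$ is a stochastic simulation function on $\R^n\times\hat X$, with $\kappa(s)=s/2$, $\rho_{\mathrm{ext}}=0$ and $\psi=2\varrho^2+\sigma^2$. If $x(0)=P\hat x(0)$ and the abstract trajectory stays in $\hat X$, then $\EE|y(k)-\hat y(k)|_2^2\le2\psi$ for all $k$, and
\[
\PP\Big\{\max_{0\le k\le T_d}|y(k)-\hat y(k)|_2\ge\eps\Big\}\le\frac{T_d\psi}{\eps^2}.
\]

(ii) Consider any abstract dynamics with output $P\hat x$, any local interface, and any fixed value of $\hat\nu(0)$. The abstract dynamics may be nonlinear and may share the noise of $\Sigma$. There is $\hat x(0)\in\hat X$ such that, starting from $x(0)=P\hat x(0)$,
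\[
\PP\big\{|y(1)-\hat y(1)|_2\ge\varrho/4\big\}\ge\tfrac12,\qquad \EE|y(1)-\hat y(1)|_2^2\ge\varrho^2/16.
\]
\end{theorem}

All proofs are collected in the Appendix. By Theorem~\ref{thm:residual}, it remains to determine the trade-off between dimension and residual.

\begin{remark}
Locality is essential in (ii). The agents are fully actuated, so an interface that reads all of $\hat x$ can cancel $Y\hat x$. Our lower bounds therefore measure a cost of compositionality.
\end{remark}

\section{Compositional Abstractions by Aggregation}\label{sec:agg}
Suppose that the agents are divided into \emph{classes} that must not be merged, for instance because the specification assigns them different targets. An aggregation \emph{respects} the classes if each cluster lies within one class.

\begin{theorem}\label{thm:aggupper}
For every $(n,\Delta)$-graph, every division into $m$ classes, and every $\eps\in(0,1]$, there is an aggregation that respects the classes and satisfies
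\[
\varrho\le\eps,\qquad N\le m\,(2n/\Delta)^{75/\eps^2}.
\]
\end{theorem}

Thus the relaxation gives a dimension independent of $n$ whenever $\Delta$ is proportional to $n$. The proof adapts the weak regularity argument of \cite{FK99}, with an entropy potential as in \cite{Tao06,Fox11}. The rate is the one known for the cut norm \cite{Pas23}. Our main result shows that two classes already make this rate necessary.

\begin{theorem}\label{thm:agglower}
For every $\theta\in(0,1)$ there are $c_\theta,\eps_\theta,\Delta_\theta>0$ with the following property. For all integers $n\ge\Delta\ge\Delta_\theta$ and all $\eps\in(0,\eps_\theta]$, there are an $(n,\Delta)$-graph of average degree at least $\Delta/5$ and a division into two classes such that every aggregation that respects the classes and has $\varrho\le\eps$ satisfies
\[
N\ge(1-\theta)\min\big\{n,\,(2n/\Delta)^{c_\theta/\eps^2}\big\}.
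\]
\end{theorem}

The graph is a noisy shift register. Each agent has a hidden word $(\xi_0,\ldots,\xi_\ell)$, and its class is $\xi_0$. Edges are slightly more likely between agents whose words agree after a shift. If the clusters nearly determine bit $j$, then the abstraction can command a state close to $\xi_j$. The resulting internal input reveals bit $j+1$, so the clusters have to nearly determine that bit too.

The difficulty is that $\ell$ can be of order $\ln n$ while $\eps$ is constant, so errors must not accumulate along the word. A fourth-moment inequality shows that an error fraction $\eta$ at one bit contributes only $O(\eta^{3/2})$ at the next. Forcing refinements one level at a time is an idea of Gowers \cite{Gow97}, and restoring accuracy at every stage goes back to von Neumann \cite{vN56}. The inequality is an empirical form of the degree-one Bonami inequality \cite[Chapter 9]{OD14}.

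\begin{corollary}\label{cor:rate}
Let $\mathcal E(n,\Delta,N)$ be the maximum, over $(n,\Delta)$-graphs and divisions into two classes, of the least residual of an aggregation with at most $N$ clusters that respects the classes. There are absolute constants $c,\Delta_0>0$ such that, for $n\ge\Delta\ge\Delta_0$ and $2\le N\le0.99n$,
\[
c\,\min\bigg\{1,\sqrt{\frac{\ln(2n/\Delta)}{\ln N}}\bigg\}\le\mathcal E(n,\Delta,N)\le13\,\min\bigg\{1,\sqrt{\frac{\ln(2n/\Delta)}{\ln N}}\bigg\}.
\]
\end{corollary}

\section{Compositional Abstractions by General Linear Reductions}
The construction in \cite[Section 5]{LSZ19} allows matrices $P_i$ with several columns. We now fix the subsystems and optimize over these matrices.

\begin{theorem}\label{thm:linupper}
For every $(n,\Delta)$-graph, every partition into $N$ subsystems, and every $\eps>0$, there is a reduction on that partition with
\[
\varrho\le\eps,\qquad\hat n\le N\Big(1+\frac{n}{4\Delta\eps^2}\Big).
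\]
If $N=2$, there is also one with $\varrho\le\eps$ and $\hat n\le2+2/\eps$.
\end{theorem}

The first bound is spectral truncation. The second uses the spectral rounding familiar from the Weyl--von Neumann theorem. With a third subsystem, truncation becomes optimal up to a constant factor.

\begin{theorem}\label{thm:linlower}
There are absolute constants $c,\eps_0,\Delta_0>0$ with the following property. For all integers $n\ge\Delta\ge\Delta_0$ and all $\eps\in(0,\eps_0]$, there are an $(n,\Delta)$-graph and a partition into three subsystems, with sizes differing by at most one, such that every reduction on this partition with $\varrho\le\eps$ satisfies
\[
\hat n\ge c\,\min\Big\{n,\frac{n}{\Delta\eps^2}\Big\}.
\]
\end{theorem}

As in \cite{Voi90,BS}, the proof uses a spectral gap to exclude almost invariant subspaces. Hadamard matrices supply the factor $\eps^{-2}$. We take the gap from Bordenave and Collins.

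\begin{lemma}[{\cite[Theorem 4]{BC19}}]\label{lem:BC}
For every sufficiently large $Q$, there are $Q\times Q$ permutation matrices $S_1,S_2$ such that
\[
\sum_{a=1}^2\|S_aX-XS_a\|_F^2\ge\tfrac12\|X\|_F^2
\]
for all $X$ orthogonal to $I$ and $J$ in the Frobenius inner product.
\end{lemma}

Indeed, for two independent uniform permutations, the cited theorem shows that the largest eigenvalue of $X\mapsto\sum_a(S_aXS_a^T+S_a^TXS_a)$ on $\{I,J\}^\perp$ converges in probability to the free-group value $2\sqrt3$. The lemma follows because $4-2\sqrt3>1/2$.

\section{Case Study}
We first take the sizes used in \cite{LSZ19}, namely $n=222$, three subsystems of $74$ agents, and $\sigma=0.007$. Put $\Delta=221$. On the complete graph, the three-cluster aggregation has zero residual. On \emph{any} graph with these vertices, Theorem~\ref{thm:linupper} gives a reduction with $\varrho\le0.1$ and at most $78$ states. Theorem~\ref{thm:residual}(i) then yields $\EE|y(k)-\hat y(k)|_2^2\le0.041$ for all $k$. If the agents are organized into two subsystems, $22$ states give the same guarantee.

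Next, let $n$ be large and $\Delta=\lceil n^{0.99}\rceil$. Apply Theorem~\ref{thm:agglower} with $\theta=0.005$ and $\eps_*=\min\{\eps_\theta,\sqrt{c_\theta}/10\}$. Since $(2n/\Delta)^{100}\ge n$, every aggregation with at most $0.99n$ clusters that respects the two classes has $\varrho>\eps_*$. By Theorem~\ref{thm:residual}(ii), some matched initial condition then produces an error above $\eps_*/4$ after one step, with probability at least $1/2$.

On the same graph, take the two classes as subsystems and allow general matrices $P_1,P_2$. By Theorem~\ref{thm:linupper}, $2+2/\eps_*$ states achieve residual $\eps_*$. Hence the restriction to aggregation raises the dimension from a constant to almost $n$.

\section{Discussion}
We have quantified what the least-squares relaxation of the matching equation achieves on the networks \eqref{eq:network}. At a small fixed residual $\eps$, aggregation guarantees a substantial reduction on all graphs only above a degree threshold $n^{1-\Theta(\eps^2)}$. For general linear reductions of three subsystems, the threshold is of order $\eps^{-2}$. For two subsystems there is no threshold. Improving on the lower bounds requires leaving the present setting, for example through interfaces that communicate, nonlinear abstract outputs, smaller abstract state sets, or outputs that involve few agents. We make no claim about those settings.

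\section{Appendix}

\begin{proof}\textbf{(Theorem~\ref{thm:residual})}
(i) Put $e=x-P\hat x$. Since $P\hat M=\Pi MP$, substituting the interface gives
\[
e(k+1)=(\tfrac12I+M)e(k)+Y\hat x(k)+\sigma\varsigma(k).
\]
We have $\|\frac12I+M\|\le\frac12$. The conditional expectation of $V(k+1)$ is therefore at most $\frac12V(k)+2\varrho^2+\sigma^2$, and iterating from $V(0)=0$ gives $\EE V(k)\le2\psi$. Moreover, $V(k)+(T_d-k)\psi$ is a nonnegative supermartingale for $k\le T_d$. Its maximal inequality gives the probability bound.

(ii) Start from $x(0)=P\hat x$. Since $\hat y(1)$ lies in the range of $P$,
\[
(I-\Pi)(y(1)-\hat y(1))=F(\hat x)+\sigma(I-\Pi)\varsigma(0),\qquad F(\hat x)=a(\hat x)+Y\hat x,
\]
where block $i$ of $a(\hat x)$ depends only on $\hat x_i$. For $S\subseteq[N]$, let $D_S$ keep the blocks in $S$ and set the others to zero. Then $\hat x^S=\hat x-2D_S\hat x$ belongs to $\hat X$, and
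\[
D_{[N]\setminus S}\big(F(\hat x)-F(\hat x^S)\big)=2D_{[N]\setminus S}YD_S\hat x.
\]
The diagonal blocks of $Y$ vanish, so the right-hand side averages to $\frac12Y\hat x$ over all $S$. Choose $\hat x$ with $|Y\hat x|_2=\varrho$. For some $S$, one of $F(\hat x)$ and $F(\hat x^S)$ has $|\cdot|_2$-norm at least $\varrho/4$, and we take the corresponding point as $\hat x(0)$. The noise is symmetric, so its inner product with $F(\hat x(0))$ has mean zero and is nonnegative with probability at least $1/2$. Both claims follow.
\end{proof}

For aggregations, it is convenient to keep the diagonal blocks.

\begin{lemma}\label{lem:full}
For an aggregation, put $\varrho'=\max\{|(I-\Pi)Mf|_2: f=\Pi f,\ |f|_\infty\le1\}$. Then $\varrho\le2\varrho'$ and $\varrho'\le2\varrho$.
\end{lemma}

\begin{proof}
Write $(I-\Pi)MP=Y+Y_d$, where $Y_d$ is block diagonal. Each row of $Y_d$ has at most one nonzero entry, so $|Y_d\hat x|_2\le|Y_d\one|_2$ on $[-1,1]^N$. Since $M\one=0$, we have $|Y_d\one|_2=|Y\one|_2\le\varrho$. We also have
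\[
|Y_d\one|_2^2=\|Y_d\|_F^2/n\le\|Y+Y_d\|_F^2/n\le(\varrho')^2,
\]
where the last step averages $|(Y+Y_d)\hat x|_2^2$ over all sign vectors $\hat x$. The triangle inequality gives both claims.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:aggupper})}
Put $\gamma=\eps/3$ and $\delta=A\one/\Delta$. Let $R$ be the stochastic matrix with entries
\[
R_{vu}=A_{vu}/\Delta+(1-\delta(v))/n\le2/\Delta.
\]
For $\cC\subseteq[n]$, let $p_{\cC}$ be the average of the rows of $R$ indexed by $\cC$. For a partition with cells $\cC$, define
\[
\Phi=\sum_{\cC}\frac{|\cC|}{n}\mathsf H(p_{\cC}),\qquad\Xi=\sum_{\cC}\sqrt{|\cC|/n},
\]
where $\mathsf H$ is Shannon entropy in nats. Then $\ln(\Delta/2)\le\Phi\le\ln n$.

Begin with the one-cell partition. Suppose that some $f$ with $|f|_\infty\le1$ satisfies $|(I-\Pi)Rf|_2>\gamma$. On every cell where $Rf$ is not constant, standardize $Rf$ to mean zero and variance one, and split the cell according to the nearest integer. Primes will refer to the new partition.

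The variance of $Rf$ on a new cell is at most a quarter of its variance on the parent cell. Hence $|(\Pi'-\Pi)Rf|_2^2\ge\frac34\gamma^2$. By Pinsker's inequality,
\[
\Phi-\Phi'=\sum_{\cC}\sum_{\cC'\subseteq\cC}\frac{|\cC'|}{n}\mathrm{KL}(p_{\cC'}\,\|\,p_{\cC})\ge\tfrac12|(\Pi'-\Pi)Rf|_2^2\ge\tfrac38\gamma^2.
\]
The process therefore stops after $s\le24\eps^{-2}\ln(2n/\Delta)$ steps.

If a fraction $\pi_j$ of a cell is rounded to $j\in\mathbb Z$, then $\sum_j\pi_jj^2\le9/4$. Consequently,
\[
\sum_j\sqrt{\pi_j}\le\Big(\sum_j\pi_j(1+j^2)\Big)^{1/2}\Big(\sum_j\frac1{1+j^2}\Big)^{1/2}\le4,
\]
and the final partition has $\Xi\le4^s$.

Merge all cells with $\sqrt{|\cC|/n}<\gamma^24^{-s}$ into one. Together they contain at most $\gamma^2n$ agents, and there are at most $16^s/\gamma^2$ other cells. We now have $|(I-\Pi)Rf|_2\le\sqrt2\gamma$ for all $|f|_\infty\le1$, and this property persists under refinement.

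Refine by the classes, and by $\lceil1/\gamma\rceil$ intervals of length at most $\gamma$ for the value of $\delta$. For $f=\Pi f$ with $|f|_\infty\le1$ and mean $\bar f$, the identity
\[
2Mf=Rf-\bar f\one+\delta\odot(\bar f\one-f)
\]
gives $2\varrho'\le(\sqrt2+1)\gamma$. Lemma~\ref{lem:full} yields $\varrho\le\eps$. Finally,
\[
N\le m\lceil1/\gamma\rceil(1+16^s/\gamma^2)\le40m\eps^{-3}16^s\le m(2n/\Delta)^{75/\eps^2},
\]
because $24\ln16<67$ and $40\eps^{-3}\le2^{6/\eps^2}$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:agglower})}
Throughout, $\Delta_\theta$ is sufficiently large in terms of $\theta$ alone. Since $n\ge\Delta$, the number $n$ is then large as well.

\step{Step 1: Parameters.}
Put $\eta=10^{-8}\theta$ and $\omega=\eta^{3/4}$. Fix an even integer $r_0$ with
\[
2^{17}r_0^{-1/2}\le\omega/3,\qquad e^{-r_0/32}\le\theta/2.
\]
Let $\eps_\theta=\omega/(48\sqrt{r_0})$ and $c_\theta=\omega^2/(64\cdot48^2)$. Let $r_1\ge r_0$ be the largest even integer not exceeding $(\omega/(48\eps))^2$, and let $B_0=\lfloor\log_2(4n/\Delta)\rfloor$. In the list
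\[
(1,r_0),(2,r_0),\ldots,(B_0,r_0),(B_0,r_0+2),\ldots,(B_0,r_1),
\]
let $(B,r)$ be the first pair with $Br\ge32\ln n$, or the last pair if there is none. Put $\ell=Br$ and $t=r^{-1/2}$.

Successive products in the list at most double, and we may assume $r_0\le32\ln\Delta$. Moreover, either $r=r_0$ or $B=B_0$, and $\ln n\le B_0\ln(2\Delta)$. It follows that
\begin{equation}\label{eq:param}
r_0\le\ell\le64\ln n,\qquad r\le64\ln(2\Delta),\qquad16\eps\le\omega t/3,\qquad2^{17}t\le\omega/3.
\end{equation}
Since $B_0\ge\ln(2n/\Delta)$ and $r_1\ge32c_\theta/\eps^2$, we also have
\begin{equation}\label{eq:length}
e^{\ell/32}\ge\min\{n,(2n/\Delta)^{c_\theta/\eps^2}\}.
\end{equation}

\step{Step 2: A bounded kernel.}
Split $[\ell]$ into consecutive intervals $I_1,\ldots,I_B$ of length $r$. Put $t_j=t$ for odd $j$ and $t_j=t/2$ for even $j$. For $z\in\{\pm1\}^\ell$, define
\[
g(z)=\prod_{b=1}^B\Big(1+\sin\sum_{j\in I_b}t_jz_j\Big)=\sum_{S\subseteq[\ell]}g_S\prod_{j\in S}z_j.
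\]
Each sine is the imaginary part of $\prod_{j\in I_b}(\cos t_j+\mathrm iz_j\sin t_j)$. Hence $g_\emptyset=1$ and $|g_S|\le t^{|S|}$. Furthermore, $\lambda_j:=g_{\{j\}}=\beta\tan t_j$, where
\[
\beta=(\cos t\,\cos(t/2))^{r/2}\ge(1-t^2/2)^r\ge\tfrac12.
\]
In particular,
\begin{equation}\label{eq:lambda}
t/4\le\lambda_j\le t,\qquad|\lambda_{j+1}-\lambda_j|\ge t/4.
\end{equation}
Put $t_*=2^{-8}$, so that $t\le t_*$. We have $0\le g\le2^B\le4n/\Delta$. We also have $g\le(1+t_*)^\ell\le n^{1/4}$.

\step{Step 3: Hidden words.}
Choose $\xi_0,\ldots,\xi_\ell\in\{\pm1\}^n$ independently and uniformly. Write $\xi_S$ for the entrywise product of the $\xi_j$ with $j\in S$. Define nonnegative matrices by
\[
W_{uv}=\frac1n\,g\big(\xi_0(u)\xi_1(v),\ldots,\xi_{\ell-1}(u)\xi_\ell(v)\big),\qquad
\Gamma_{uv}=\frac1n\prod_{j=0}^\ell\big(1+t_*\xi_j(u)\xi_j(v)\big).
\]
With positive probability, the following three properties hold.
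\begin{itemize}
\item[(a)] Every row and column sum of $W$ and of $\Gamma$ is within $2n^{-1/8}$ of $1$.
\item[(b)] $|\langle\xi_S,\one\rangle|\le n^{-1/4}$ whenever $1\le|S|\le4$.
\item[(c)] At most $n^2e^{-\ell/16}$ ordered pairs $u\ne v$ have words that differ in fewer than $\ell/4$ of the positions $1,\ldots,\ell$.
\end{itemize}

To verify (a), condition on the word of the agent that indexes the row or column. The other $n-1$ entries, multiplied by $n$, are independent, have mean one, and lie in $[0,2n^{1/4}]$. The diagonal entry is at most $2n^{-3/4}$. By Hoeffding's inequality, each sum fails with probability at most $2e^{-n^{1/4}/2}$.

Each of the at most $(\ell+1)^4$ conditions in (b) fails with probability at most $2e^{-\sqrt n/2}$. A given pair is counted in (c) with probability at most $e^{-\ell/8}$, so Markov's inequality shows that (c) fails with probability at most $e^{-\ell/16}\le1/4$.

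Fix words satisfying (a)--(c). The two classes are the level sets of $\xi_0$.

\step{Step 4: The graph.}
Let $K=(W+W^T)/2$. Join each pair $u<v$ independently with probability $\frac\Delta4K_{uv}\le1$, and call the adjacency matrix $A'$. By (a), every degree has mean and variance at most $\Delta/2$.

For $f,h\in\{\pm1\}^n$, the variable $h^T(A'-\EE A')f$ is a sum of independent centered terms bounded by $2$, with total variance at most $n\Delta$. By Bernstein's inequality, it exceeds $3n\sqrt\Delta$ with probability at most $e^{-3n}$. With probability at least $1-4^ne^{-3n}$, we therefore have $|(A'-\EE A')f|_1\le3\sqrt\Delta$ for all $|f|_\infty\le1$.

Delete all edges at vertices of degree greater than $\Delta$. If a degree $d_v$ exceeds $\Delta$, then $d_v\le4(d_v-\EE d_v)^2/\Delta$. The expected number of deleted edges is thus at most $2n$, and with probability at least $3/4$ at most $8n$ edges are deleted.

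Fix an outcome in both events, and let $A$ be the resulting adjacency matrix. The deleted edges contribute at most $16$ to the normalized error, and the diagonal of $\frac\Delta4K$ contributes at most $1$. Hence, for $|f|_\infty\le1$,
\[
|(A-\tfrac\Delta4K)f|_1\le4\sqrt\Delta,\qquad|(A-\tfrac\Delta4K)f|_\infty\le\tfrac32\Delta.
\]
Taking $f=\one$ shows that the average degree is at least $\Delta/5$. The two bounds also give $|(\frac4\Delta A-K)f|_2\le12\Delta^{-1/4}$. Since $8Mf=\frac4\Delta(Af-(A\one)\odot f)$, property (a) and \eqref{eq:param} imply
\[
|8Mf-(Kf-f)|_2\le24\Delta^{-1/4}+2n^{-1/8}\le\omega t/3.
\]

Now fix any aggregation that respects the classes and has $\varrho\le\eps$. By Lemma~\ref{lem:full} and \eqref{eq:param},
\begin{equation}\label{eq:Kinv}
|(I-\Pi)Kf|_2\le16\eps+\omega t/3\le\tfrac23\omega t\qquad\text{whenever }f=\Pi f,\ |f|_\infty\le1.
\end{equation}

\step{Step 5: The action of $K$.}
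Write $S-1=\{j-1:j\in S\}$, so that $Wf=\sum_Sg_S\langle\xi_S,f\rangle\xi_{S-1}$. Put $\mathsf a(f)=(\langle\xi_i,f\rangle)_{i=0}^\ell$. Separating the terms with $|S|=0$, $|S|=1$ and $|S|\ge2$ gives
\begin{equation}\label{eq:expand}
Kf=\langle\one,f\rangle\one+\sum_{i=0}^\ell\big(\Lambda\mathsf a(f)\big)_i\,\xi_i+K_{\ge2}f.
\end{equation}
Here $\Lambda$ is symmetric and tridiagonal, with zero diagonal and $\Lambda_{j-1,j}=\lambda_j/2$. In particular, $\|\Lambda\|\le t$.

Property (a) gives $\|\Gamma\|\le2$, and so
\[
\sum_{S\subseteq\{0,\ldots,\ell\}}t_*^{|S|}\langle\xi_S,f\rangle^2=\langle f,\Gamma f\rangle\le2|f|_2^2.
\]
For $|S|\ge2$ we have $|g_S|\le(t/t_*)^2t_*^{|S|}$. The Cauchy--Schwarz inequality then gives
\[
\sum_{|S|\ge2}|g_S|\,|\langle\xi_S,f\rangle|\,|\langle\xi_{S-1},h\rangle|\le2(t/t_*)^2|f|_2|h|_2
\]
for all $f$ and $h$. Therefore,
\begin{equation}\label{eq:tail}
\|K_{\ge2}\|\le2^{17}t^2\le\omega t/3.
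\end{equation}

For $a\in\R^{\ell+1}$, expanding the fourth power and using (b) yields
\[
\Big|\sum_ia_i\xi_i\Big|_4^4\le\big(3+(\ell+1)^2n^{-1/4}\big)\|a\|^4\le16\|a\|^4.
\]
By H\"older's inequality, this implies
\begin{equation}\label{eq:level1}
\Big|\sum_ia_i\xi_i\Big|_2\le2\|a\|,\qquad\|\mathsf a(h)\|\le2|h|_{4/3}\quad\text{for all }h\in\R^n.
\end{equation}

\step{Step 6: The clusters nearly determine every bit.}
We claim that, for each $j=0,\ldots,\ell$, some $f_j\in\{\pm1\}^n$ is constant on clusters and differs from $\xi_j$ on at most $\eta n$ agents. For $j=0$, take $f_0=\xi_0$.

Suppose that the claim holds for some $j<\ell$. Then $|f_j-\xi_j|_{4/3}\le2\omega$. Let $e_j$ be the $j$th coordinate vector of $\R^{\ell+1}$. By \eqref{eq:level1} and (b),
\[
\|\mathsf a(f_j)-e_j\|\le4\omega+\sqrt\ell\,n^{-1/4}\le5\omega.
\]
Put $\zeta=\frac12(\lambda_j\xi_{j-1}+\lambda_{j+1}\xi_{j+1})$, omitting the first term if $j=0$. From \eqref{eq:expand}--\eqref{eq:level1}, we obtain
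\[
|Kf_j-\langle\one,f_j\rangle\one-\zeta|_2\le10\omega t+\omega t/3.
\]
Together with \eqref{eq:Kinv}, this gives $|\zeta-\Pi\zeta|_2\le11\omega t$.

By \eqref{eq:lambda}, two possible values of $\zeta$ with opposite signs of $\xi_{j+1}$ differ by at least $t/4$. On each cluster, round the value of $\Pi\zeta$ to a nearest possible value of $\zeta$, and let $f_{j+1}$ be the corresponding sign. This sign can be wrong only where $|\zeta-\Pi\zeta|\ge t/8$. The fraction of such agents is at most
\[
(88\omega)^2=7744\,\eta^{3/2}\le\eta,
\]
which completes the induction.

\step{Step 7: Counting clusters.}
Call an agent $v$ \emph{good} if $f_j(v)\ne\xi_j(v)$ for fewer than $\ell/8$ indices $j\in[\ell]$. By Step 6 and Markov's inequality, at least $(1-8\eta)n$ agents are good. The words of two good agents in the same cluster differ in fewer than $\ell/4$ positions. Counting ordered pairs of such agents, the Cauchy--Schwarz inequality and (c) give
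\[
\frac{(1-8\eta)^2n^2}{N}\le n+n^2e^{-\ell/16}.
\]
Put $N_*=\min\{n,e^{\ell/32}\}$. Since $e^{-\ell/32}\le\theta/2$, the right-hand side is at most $(1+\theta/2)n^2/N_*$. Hence
\[
N\ge(1-16\eta)(1-\theta/2)N_*\ge(1-\theta)N_*,
\]
and \eqref{eq:length} finishes the proof.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:rate})}
Put $u=\sqrt{\ln(2n/\Delta)/\ln N}$. If $\sqrt{150}\,u>1$, the upper bound follows from $\varrho\le1/2$. Otherwise $N\ge4$, and Theorem~\ref{thm:aggupper} with $\eps=\sqrt{150}\,u$ uses at most $2\sqrt N\le N$ clusters.

For the lower bound, take $\theta=0.005$, $c=\min\{\eps_\theta,\sqrt{c_\theta/2}\}$ and $\eps=c\min\{1,u\}$. On the graph of Theorem~\ref{thm:agglower}, residual $\eps$ requires at least $0.995\min\{n,N^2\}>N$ clusters.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:linupper})}
Since $\|M^\circ\|_F^2\le n/(4\Delta)$, at most $n/(4\Delta\eps^2)$ eigenvalues of $M^\circ$ exceed $\eps$ in modulus. Let the range of $P_i$ be spanned by $\one$ and the restrictions to $\cC_i$ of the corresponding eigenvectors. Then $\|(I-\Pi)M^\circ\|\le\eps$, which proves the first claim.

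For $N=2$, round the singular values of $M_{12}$ down to multiples of $\eps$. This gives a matrix
\[
M'=\sum_{1\le j\le1/(2\eps)}j\eps\,U_j,\qquad\|M_{12}-M'\|\le\eps,
\]
where the $U_j$ are partial isometries with mutually orthogonal initial spaces and mutually orthogonal ranges. Let the range of $P_1$ be spanned by $\one$ and all vectors $U_j\one$ and $U_jU_j^T\one$. Let the range of $P_2$ be spanned by $\one$ and all vectors $U_j^T\one$ and $U_j^TU_j\one$. Then $M'$ maps the second space into the first, and its transpose maps the first into the second. Hence $\varrho\le\eps$ and $\hat n\le2+2/\eps$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:linlower})}
All implicit constants in this proof are absolute.

\step{Step 1: The graph.}
Let $\eta_0>0$ be a small absolute constant, to be fixed in Step 4. Let $d$ be the largest power of $4$ not exceeding $\min\{\Delta/144,\eta_0^2/\eps^2\}$. Put $b=\lfloor\Delta/(144d)\rfloor$, and let $Q$ be the largest multiple of $16d$ with $9Qb\le n$. Then
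\[
144db\le\Delta\le288db,\qquad Q\ge16d,\qquad n\le18Qb.
\]
For large $\Delta_0$ and small $\eps_0$, we have $d\ge4$, and Lemma~\ref{lem:BC} provides matrices $S_1,S_2$ of order $Q$.

For $q=4^k$, the matrix $H_q=(J_4-2I_4)^{\otimes k}$ is symmetric with entries $\pm1$. It satisfies $H_q^2=qI$ and $H_q\one=\sqrt q\,\one$. Thus $(J+H_q)/2$ is a zero-one matrix with eigenvalues $(q+\sqrt q)/2$ and $\pm\sqrt q/2$.

For $a=1,2,3$, let $G_a$ be the $Q\times Q$ block diagonal matrix made of copies of this matrix with $q=4^{a-1}d$. Let $D$ be the projection onto the first $Q/2$ coordinates. Put
\[
G=\diag(G_1,G_2,G_3),\qquad T=\begin{bmatrix}I&I&I\\I&S_1&S_2\\D&0&0\end{bmatrix},\qquad B_{12}=B_{13}=G,\quad B_{23}=TG.
\]
These are zero-one matrices. The row and column sums are at most $9d$ for $G$ and at most $27d$ for $TG$.

Divide $[n]$ into three subsystems whose sizes differ by at most one. In each subsystem, select $3Q$ disjoint groups of $b$ agents. For $i<j$, join group $u$ of subsystem $i$ completely to group $v$ of subsystem $j$ whenever $(B_{ij})_{uv}=1$. There are no other edges, so all degrees are at most $36db\le\Delta$. If the columns of $Z_i$ are the indicators of the groups in subsystem $i$, scaled to unit Euclidean length, then
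\[
Z_i^TZ_i=I,\qquad M_{ij}=\frac b{2\Delta}Z_iB_{ij}Z_j^T.
\]

Finally, put $\bar G=2G/\sqrt d$ and $\bar B_{ij}=2B_{ij}/\sqrt d$. The moduli of the eigenvalues in the three blocks of $\bar G$ are
\begin{equation}\label{eq:moduli}
\{1,\sqrt d+1\},\qquad\{2,4\sqrt d+2\},\qquad\{4,16\sqrt d+4\}.
\end{equation}
These are six distinct positive integers. In particular, $\|\bar G^{-1}\|\le1$.

\step{Step 2: Approximate intertwining.}
Consider a reduction with $\varrho\le\eps$. Put $\eta=\eps\sqrt d\le\eta_0$, and write $X\approx X'$ for $\|X-X'\|=O(\eta)$.

Testing with abstract states supported on subsystem $j$ gives $\|(I-\Pi_i)M_{ij}\Pi_j\|\le\eps\sqrt{n/n_j}\le2\eps$ for $i\ne j$. By symmetry of $M$, it follows that $\|\Pi_iM_{ij}-M_{ij}\Pi_j\|\le4\eps$. Since $\Delta/b\le288d$, we obtain
\begin{equation}\label{eq:intertwine}
\Pi_iZ_i\bar B_{ij}Z_j^T\approx Z_i\bar B_{ij}Z_j^T\Pi_j.
\end{equation}
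Let $K_i=Z_i^T\Pi_iZ_i$, so that $0\preceq K_i\preceq I$. Multiplying \eqref{eq:intertwine} by $Z_i^T$ and $Z_j$ gives
\[
K_1\bar G\approx\bar GK_2,\qquad K_1\bar G\approx\bar GK_3,\qquad K_2T\bar G\approx T\bar GK_3.
\]
Because $\|T\|\le3$ and $\|\bar G^{-1}\|\le1$, the last two relations imply
\begin{equation}\label{eq:T}
K_2T\approx TK_1.
\end{equation}

Next, multiply \eqref{eq:intertwine} for $(i,j)=(1,2)$ by $I-Z_1Z_1^T$ on the left and by $Z_2\bar G^{-1}$ on the right. This gives $\Pi_1Z_1\approx Z_1K_1$. Using $\Pi_1^2=\Pi_1$, $\Pi_1\one=\one$, $Z_1^T\one=\sqrt b\,\one$ and $n\le18Qb$, we deduce
\begin{equation}\label{eq:idem}
K_1^2\approx K_1,\qquad\|K_1\one-\one\|=O(\eta\sqrt Q).
\end{equation}

\step{Step 3: An almost commuting projection.}
Let $E_\lambda$ and $E_\mu$ be spectral projections of $\bar G$ belonging to different blocks, and put $X_i=E_\lambda K_iE_\mu$. The relation $K_1\bar G\approx\bar GK_2$ and its transpose give $\mu X_1\approx\lambda X_2$ and $\lambda X_1\approx\mu X_2$. Hence
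\[
(\lambda+\mu)(X_1-X_2)\approx0,\qquad(\lambda-\mu)(X_1+X_2)\approx0.
\]
By \eqref{eq:moduli}, $|\lambda\pm\mu|\ge1$, and so $X_1\approx X_2\approx0$. Each block has at most three distinct eigenvalues. All off-diagonal $Q\times Q$ blocks of $K_1$ and $K_2$ therefore have norm $O(\eta)$.

Denote the diagonal blocks by $K_i^{(a)}$, and put $K=K_1^{(1)}$. Then \eqref{eq:T} reads
\[
K_2^{(a)}T_{aa'}\approx T_{aa'}K_1^{(a')},\qquad a,a'\in\{1,2,3\}.
\]
The first block row gives $K_1^{(a')}\approx K$ for all $a'$. The second gives $K_2^{(2)}\approx K$, and then $KS_1\approx S_1K$ and $KS_2\approx S_2K$. The third gives $DK(I-D)\approx0$, so $KD\approx DK$ by symmetry.

By \eqref{eq:idem}, we have $K^2\approx K$ and $\|K\one-\one\|=O(\eta\sqrt Q)$. Let $F$ be the spectral projection of $K$ for the eigenvalues above $1/2$. Then $F\approx K$, and the rank $s$ of $F$ satisfies $s\le\operatorname{rank}K\le\hat n_1$.

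\step{Step 4: The rank is large.}
The vectors $D\one$ and $(I-D)\one$ are orthogonal, and $F$ moves each of them by $O(\eta)$ times its length. For small $\eta_0$, the projection $F$ is therefore injective on their span, and $s\ge2$.

Suppose that $s\le(Q-1)/4$. Let $X$ be the component of $F$ orthogonal to $I$ and $J$. Projecting onto the orthogonal matrices $J/Q$ and $I-J/Q$, in the Frobenius sense, shows that
\[
\|X\|_F^2\ge s-1-\frac{s^2}{Q-1}\ge\frac s4.
\]
Each matrix $S_aX-XS_a=S_aF-FS_a$ has rank at most $2s$ and norm $O(\eta)$. Lemma~\ref{lem:BC} now gives $s/8\le O(\eta^2)s$, which is false once $\eta_0$ is small enough.

Since $Q$ is a multiple of $4$, we conclude that
\[
\hat n\ge s\ge\frac Q4\ge\frac{n}{72b}\ge\frac{2nd}{\Delta}\ge\frac12\min\Big\{\frac n{144},\frac{\eta_0^2\,n}{\Delta\eps^2}\Big\}.\qedhere
\]
\end{proof}

\end{document}
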